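\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\setG}{\mathcal{G}}
\newcommand{\cregion}{\mathcal{C}_{\mathrm{BDBC}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Soft-Information Cost of Approaching the Capacity of Gaussian MIMO Bidirectional Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the broadcast phase of bidirectional relaying each node knows its own message, and decoders that use it can outperform XOR coding. We study Gaussian MIMO channels on which a node can use its message only behind a front end. The front end knows the code and is arbitrary, except that its output has finite rate. For every boundary point of the capacity region with $R_1\geq R_2>0$ and a non-vertical supporting line, we prove that the least output rate at node 2 which permits rates within $\eps$ of that point is $(d+o(1))\log(1/\eps)$. The constant $d$ is the value of a multi-letter rank minimization over covariance matrices. It is explicit in several cases, including a single-antenna relay. If the channel matrix of node 2 is injective, then $d>0$ whenever $R_1>R_2$, so no finite rate reaches such a point. The converse rests on a dimension-free structure theorem for nearly sufficient statistics of a Gaussian channel.
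\end{abstract}

\section{Introduction}

A relay that has decoded the messages of two nodes can serve both with one transmission, because each node knows what it has sent. The simplest method is to broadcast the XOR of the messages \cite{HKEZ07}. It keeps the layers of a receiver apart: the physical layer decodes a bit string without side information, and a higher layer removes the node's own message from it.

Wyrembelski, Oechtering, Bjelakovi\'c, Schnurr, and Boche \cite{WOBSB08} found the capacity region of this broadcast phase for Gaussian MIMO channels. Finite alphabets are treated in \cite{OSBB08,Tun06,KS07}, and the optimal covariance matrices are studied in \cite{OJWB09}. As observed in \cite{WOBSB08}, XOR coding meets the boundary of the region only at the point of equal rates. The decoders of \cite{WOBSB08} achieve the rest by combining the own message with the unquantized channel output.

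We ask how far this coding theorem can be strengthened towards a layered receiver. Between the channel output and the own message we place a front end with a digital output of finite rate. It may decode, list-decode, quantize, or do anything else, and the code may be designed to help it.

Converses for front ends that ignore the codebook \cite{SSSK08} do not apply here. The closest work on front ends that know it concerns Cover's problem for the relay channel. Wu, Barnes, and \"Ozg\"ur \cite{WBO19} proved that in the scalar Gaussian case no finite relay link is as good as an infinite one. The bound of El Gamal, Gohari, and Nair \cite[Prop.~2]{EGN22}, together with compress-and-forward, gives the growth of the required link rate in that case. Liu \cite{Liu22} solved the problem for finite alphabets. In these solutions of Cover's problem compression alone is asymptotically optimal. In our problem the front end can decode much of the signal, and the question is how many dimensions remain to be quantized. To our knowledge this has not been determined before, even for single antennas.

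In this work we determine that number at every boundary point with $R_1\geq R_2>0$ and a non-vertical supporting line. The optimal code confines the undecoded part of the signal to a subspace which is itself selected by the message. For the converse we show that if a Gaussian channel, with input power and entropy bounded per dimension, has a nearly sufficient statistic of small entropy, then its input approximately has this form.\footnote{\emph{Notation}: Logarithms are natural and $x^+:=\max\{x,0\}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator, Frobenius, and trace norms, $\preceq$ is the semidefinite order, $|M|:=(M^TM)^{1/2}$, and $M^{(m)}:=I_m\otimes M$. $\Cov(V|A)$ is the conditional covariance matrix, a function of $A$.}

\section{Preliminaries}

We write the complex channel of \cite{WOBSB08} in real coordinates, so that improper signals are included. Thus $N_R$, $N_1$, and $N_2$ are \emph{twice} the numbers of antennas at the relay and at the nodes. After the noise level is absorbed into the channel matrices $H_k\in\R^{N_k\times N_R}$, one channel use reads
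\begin{equation*}
 y_k=H_kx+z_k,\qquad z_k\sim\mathcal{N}(0,I),\quad k=1,2.
\end{equation*}
Every codeword of length $n$ must have squared norm at most $nP$. Let $\setG:=\{Q\in\R^{N_R\times N_R}:Q\succeq0,\ \tr Q\leq P\}$. For a covariance matrix $K$ of size $mN_R$, which describes $m$ channel uses, put
\begin{equation*}
 C_k(K):=\tfrac1{2m}\log\det\big(I+H_k^{(m)}KH_k^{(m)T}\big).
\end{equation*}
By \cite[Thm.~1]{WOBSB08} the capacity region $\cregion$ consists of the non-negative pairs $[R_1,R_2]$ with $R_k\leq C_k(Q)$, $k=1,2$, for some $Q\in\setG$. (Improper $Q$ add nothing to this region, by concavity.)

The messages $W_k$ are independent and uniform on finite sets $\mathcal{W}_k$. Node $k$ knows $W_k$ and wants the other message.

\begin{definition}
A \emph{layered code} of length $n$ consists of an encoder $f:\mathcal{W}_1\times\mathcal{W}_2\to\R^{nN_R}$ obeying the power constraint, measurable front ends $\varphi_k:\R^{nN_k}\to\mathcal{T}_k$ with finite ranges, and decoders
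\begin{equation*}
 g_1:\mathcal{T}_1\times\mathcal{W}_1\to\mathcal{W}_2,\qquad g_2:\mathcal{T}_2\times\mathcal{W}_2\to\mathcal{W}_1.
\end{equation*}
The pair $[R_1,R_2]$ is \emph{achievable with interface rates} $[L_1,L_2]$ if some sequence of layered codes has vanishing average error probabilities and
\begin{equation*}
 \liminf\tfrac1n\log|\mathcal{W}_{3-k}|\geq R_k,\qquad\limsup\tfrac1n\log|\mathcal{T}_k|\leq L_k,\qquad k=1,2.
\end{equation*}
We write $L_1=\infty$ if $g_1$ sees the channel output itself.
\end{definition}

\begin{definition}
A pair $R=[R_1,R_2]\in\cregion$ with $R_1\geq R_2>0$ is \emph{regular} if it maximizes $qR_1+R_2$ over $\cregion$ for some $q\geq0$. For such a pair, $L(\eps)$ is the infimum of all $L_2$ for which $[R_1-\eps,R_2-\eps]$ is achievable with interface rates $[\infty,L_2]$.
\end{definition}

Pairs with $R_2>R_1$ are covered by exchanging the nodes. For $K$ of size $mN_R$, let $\bar K$ be the average of its $m$ diagonal blocks, and let
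\begin{equation*}
 \Delta(K):=C_1(K)-C_2(K),\qquad r(K):=\tfrac1{2m}\rank\big(H_2^{(m)}KH_2^{(m)T}\big).
\end{equation*}
So $r(K)$ counts the complex dimensions per channel use that $K$ occupies at node 2.

\begin{definition}
Let $R$ be regular. A pair $(K,Q)$, with $Q\in\setG$ and $K\succeq0$ of size $mN_R$ for some $m$, is \emph{$\gamma$-feasible} if
\begin{equation*}
 \bar K\preceq Q,\qquad C_k(Q)\geq R_k-\gamma\ \ (k=1,2),\qquad\Delta(K)\geq R_1-R_2-\gamma.
\end{equation*}
Let $d_\gamma$ be the infimum of $r(K)$ over these pairs. The \emph{soft dimension} of $R$ is $d:=\lim_{\gamma\downarrow0}d_\gamma=\sup_{\gamma>0}d_\gamma$.
\end{definition}

We say that $Q\in\setG$ \emph{attains} $R$ if $C_k(Q)\geq R_k$ for both $k$. Regularity then forces $C_2(Q)=R_2$. Hence $(Q,Q)$ is $0$-feasible, and $d$ is finite.

\section{Interface Rate Near the Boundary}

We now state and prove the main result. The soft dimension is evaluated in Section~\ref{sec:discussion}.

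\begin{theorem}\label{thm:main}
For all channel matrices and every regular pair $R$,
\begin{equation*}
 \lim_{\eps\downarrow0}\frac{L(\eps)}{\log(1/\eps)}=d.
\end{equation*}
Moreover, $[R_1-\eps,R_2-\eps]$ is achievable with $L_1=R_1$ and $L_2=d\log(1/\eps)+O(1)$.
\end{theorem}

\subsection{Proof of Achievability}\label{sec:ach}

The front end of node 2 decodes one layer and compresses the remainder, in the manner of \cite[Thm.~7]{CE79}. Concentrating the remainder on a fixed subspace would make the input suboptimal for the channel. We therefore let the decodable layer carry a rotation of the time axis.

We need the following continuity property, a variant of the one in \cite{PW16}.

\begin{lemma}\label{lem:cont}
Let $S,S'$ be square-integrable random vectors in $\R^D$, and let $Z\sim\mathcal{N}(0,I)$ be independent of them. For $0<a\leq\frac12$,
\begin{equation*}
 |I(S;S+Z)-I(S';S'+Z)|\leq aD+\tfrac1{2a}\E\|S-S'\|^2.
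\end{equation*}
\end{lemma}
\begin{IEEEproof}
Split $Z=Z'+Z''$ into independent parts with covariances $(1-a)I$ and $aI$. Then
\begin{equation*}
 I(S;S+Z)\leq I(S';S'+Z')+I(S-S';S-S'+Z'').
\end{equation*}
Since $h(S'+Z')\leq h(S'+Z)$, the first term is at most $I(S';S'+Z)-\frac D2\log(1-a)$. The second is at most $\E\|S-S'\|^2/(2a)$. Now exchange $S$ and $S'$.
\end{IEEEproof}

\subsubsection{Input distribution}
Let $\eps<\min\{1,R_2\}$ and $\gamma:=\eps/(N_2+4)$. Choose a $\gamma$-feasible pair $(K,Q)$ with $r:=r(K)\leq d+\gamma$ and $\tr Q<P$, by slightly shrinking a $\gamma/2$-feasible pair. Replacing $K$ by $I_\ell\otimes K$ changes none of $\bar K$, $C_k(K)$, $r(K)$. We do this with a large $\ell$, and denote the resulting size by $mN_R$. Let
\begin{equation*}
 X:=(\Theta\otimes I)(A+B),\qquad A\sim\mathcal{N}\big(0,(Q-\bar K)^{(m)}\big),\quad B\sim\mathcal{N}(0,K),
\end{equation*}
where $\Theta$ is a Haar distributed orthogonal $m\times m$ matrix and $A,B,\Theta$ are independent. Let $U$ consist of $\Theta$, $A$, and an independent dither used below. Let $Y_k$ be the output of the $m$ channel uses. The rotation commutes with the channels and preserves the noise law, so
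\begin{equation}\label{eq:a1}
 I(X;Y_k|U)=mC_k(K).
\end{equation}

Arrange $A+B$ as an $N_R\times m$ matrix $\Xi$. For $m\geq N_R$, the corresponding arrangement of $X$ has the law of $(\Xi\Xi^T)^{1/2}\Omega$, where $\Omega$ is independent of $\Xi$ and uniform on the matrices with orthonormal rows. A matrix $\Xi'$ with i.i.d.\ $\mathcal{N}(0,Q)$ columns likewise has the law of $(\Xi'\Xi'^T)^{1/2}\Omega$. Use the same $\Omega$ for both. By the Powers--St{\o}rmer inequality $\|M^{1/2}-M'^{1/2}\|_F^2\leq\|M-M'\|_1$, their mean squared distance is at most $\E\|\Xi\Xi^T-\Xi'\Xi'^T\|_1$. This is $o(m)$ as $\ell\to\infty$, because both Gram matrices divided by $m$ tend to $Q$ in $L^1$. By Lemma~\ref{lem:cont} we can fix $\ell$ so that
\begin{equation}\label{eq:a2}
 I(X;Y_k)\geq m\big(C_k(Q)-\gamma\big),\qquad\text{and hence}\qquad I(U;Y_2)\geq m\big(C_2(Q)-C_2(K)-\gamma\big).
\end{equation}

\subsubsection{Quantization}
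Given $U$, form $(\Theta^T\otimes I)Y_2-H_2^{(m)}A$, which is $H_2^{(m)}B$ plus white noise. Keep its $2mr$ coordinates in an orthonormal basis of the range of $H_2^{(m)}KH_2^{(m)T}$. Quantize each with step $\sqrt{12\gamma}$ and a subtractive uniform dither, and call the resulting integer vector $\hat Y$. The quantization errors are i.i.d.\ with variance $\gamma$ and independent of the quantizer input \cite{ZF92}. Gaussian noise is the worst for a Gaussian input, so
\begin{equation}\label{eq:a3}
 I(X;\hat Y|U)\geq mC_2(K)-mr\log(1+\gamma)\geq m\big(C_2(K)-N_2\gamma\big).
\end{equation}
If $r>0$, the entries of $\hat Y$ have average second moment $O((1+1/r)/\gamma)$. An integer variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Since $r\log(1+1/r)\leq1$, we get
\begin{equation}\label{eq:a4}
 H(\hat Y)\leq m\big(r\log(1/\gamma)+c_0\big),
\end{equation}
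where $c_0$ depends only on $H_2$ and $P$. If $r=0$, then $\hat Y$ is constant.

\subsubsection{Codebook and encoding}
Treat $m$ channel uses as one letter. Put $R_k':=R_k-\eps$ and
\begin{equation*}
 R_0:=\min\big\{R_1',\,(C_2(Q)-C_2(K)-2\gamma)^+\big\}.
\end{equation*}
The messages $w_2$ and $w_1$ are bit strings of rates $R_1'$ and $R_2'$. The relay appends zeros to $w_1$ and forms $j:=w_2\oplus w_1$. It uses a random superposition code generated i.i.d.\ from the law of $(U,X)$. The initial segment of $j$ of rate $R_0$ selects the cloud center, and the rest selects the satellite. A codeword that violates the power constraint is replaced by zero at the encoder. This has vanishing probability, since $\tr Q<P$.

\subsubsection{Decoding and achievable rates}
We use the usual conditions for superposition codes \cite[Ch.~5]{EK11}. They hold on general alphabets with threshold decoding of information densities, as in \cite{WOBSB08}. Note that $R_0<R_1'$ implies $R_0\geq R_2-C_2(K)-3\gamma$.

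Front end 1 decodes and forwards $j$. This succeeds by (\ref{eq:a1}) and (\ref{eq:a2}), because $R_1'<C_1(Q)-\gamma$ and, if $R_0<R_1'$,
\begin{equation*}
 R_1'-R_0\leq R_1-R_2+C_2(K)+3\gamma-\eps\leq C_1(K)+4\gamma-\eps<C_1(K).
\end{equation*}

Front end 2 decodes the cloud center, which succeeds by (\ref{eq:a2}). It forwards the cloud index and an almost lossless description of the sequence of vectors $\hat Y$, which is i.i.d.\ under the random code. Decoder 2 knows all of $j$ except the initial segment of rate $R_2'$. If $R_0\geq R_2'$, the cloud index contains that segment. Otherwise it decodes the missing part from the $\hat Y$ sequence. This succeeds by (\ref{eq:a3}), because
\begin{equation*}
 R_2'-R_0\leq C_2(K)+3\gamma-\eps<C_2(K)-N_2\gamma.
\end{equation*}
Hence good deterministic codes exist. By (\ref{eq:a4}) they need only $L_1=R_1$ and
\begin{equation*}
 L_2=R_1+(d+\gamma)\log(1/\gamma)+c_0=d\log(1/\eps)+O(1).
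\end{equation*}
If $r=0$, then $C_2(K)=0$ and $R_0\geq R_2'$, so even $L_2=R_2$ suffices. \hfill$\blacksquare$

\subsection{Proof of Converse}

The main step concerns a single Gaussian channel.

\begin{theorem}\label{thm:structure}
For all $\rho\geq1$ and $\beta\in(0,1]$ there is $\eps_0\in(0,1)$ such that the following holds for every $\eps\in(0,\eps_0]$ and every $D$. Let $S\in\R^D$ take finitely many values, with $\E\|S\|^2\leq\rho D$ and $H(S)\leq\rho D$. Let $Y=S+Z$ with independent $Z\sim\mathcal{N}(0,I)$. Let $T$ be a function of $Y$ with finitely many values and $I(S;Y|T)\leq\eps D$. Then there are a random vector $U$, with $U-S-Y$ a Markov chain, and an orthogonal projection $\Pi=\Pi(U)$ such that
\begin{align}
 I(S;U|Y)&\leq\beta D,\label{eq:s1}\\
 \E\tr\big(\Pi\Cov(S|U)\big)&\leq\beta D,\label{eq:s2}\\
 \E\rank(I-\Pi)&\leq\frac{2H(T)}{\log(1/\eps)}+\beta D.\label{eq:s3}
\end{align}
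\end{theorem}

Thus $U$ tells the receiver almost nothing new about $S$, like a decodable layer. Given $U$, the input lies near an affine subspace, and each dimension of that subspace costs $\frac12\log(1/\eps)$ of the entropy of $T$.

We first show that the posterior covariance of $S$ has small approximate rank (Lemma~\ref{lem:rank}). Next we show that its approximate range hardly depends on the noise (Lemma~\ref{lem:stable}). Then $U$ reveals this range and the component of $S$ orthogonal to it.

Put $\tau:=2H(T)/(D\log(1/\eps))$. We assume $\tau<1$, since otherwise $\Pi=0$ and a constant $U$ suffice. An \emph{observation} of a vector $V$ at SNR $s$ is $V^{[s]}:=\sqrt sV+G$, where $G$ is standard Gaussian and independent of everything else. We use the following standard facts, in which $A$ and $A'$ are arbitrary conditioning variables.
\begin{itemize}
\item[(a)] Two observations at SNRs $s$ and $s'$ with independent noises have an observation at SNR $s+s'$ as a sufficient statistic. An observation at a lower SNR can be produced from one at a higher SNR.
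\item[(b)] $\E[\Cov(V|A,A')|A]\preceq\Cov(V|A)$.
\item[(c)] $\frac{d}{ds}I(V;V^{[s]}|A)=\frac12\E\tr\Cov(V|A,V^{[s]})$, see \cite{GSV05}. The expected trace is non-increasing in $s$ and at most $(\dim V)/s$.
\item[(d)] $I(V;V^{[s]}|A)\leq\frac12\E\log\det(I+s\Cov(V|A))\leq\frac s2\E\tr\Cov(V|A)$.
\end{itemize}
Let $\psi(x):=x/(1+x)$, applied to symmetric matrices through their eigenvalues. The normalized approximate rank at resolution $\eta$ is
\begin{equation*}
 \nu(t,\eta):=\tfrac1D\E\tr\psi\big(\Cov(S|S^{[t]})/\eta\big)\in[0,1].
\end{equation*}
It is non-increasing in $\eta$. It is also non-increasing in $t$, by (a), (b), and Jensen's inequality, because $\tr\psi$ is monotone and concave.

\begin{lemma}\label{lem:rank}
For $b,\eta\in(0,1]$ there is $\eps_0=\eps_0(\rho,b,\eta)>0$ such that $\nu(1+2b,\eta)\leq\tau+b$ whenever $\eps\leq\eps_0$.
\end{lemma}
\begin{IEEEproof}
We find a scale at which $T$ leaves $Y$ unresolved in about $(1-\tau)D$ directions. At that scale we bound the conditional correlation of $S$ and $Y$ from both sides.

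\emph{Choice of scale.} Let $a:=e^{4/b}$, $J:=\lfloor(1-b/8)\log(1/\eps)/\log a\rfloor$, and $u_j:=2a^j-1$. For small $\eps$ we have $J\log a\geq(1-b/5)\log(1/\eps)$. The numbers $I(T;Z^{[u_j]}|S)$, $0\leq j\leq J$, lie in $[0,H(T)]$. So for some $j<J$, with $u:=u_j$ and $u':=u_{j+1}$,
\begin{equation*}
 I(T;Z^{[u']}|S)-I(T;Z^{[u]}|S)\leq H(T)/J\leq(\tau+b/4)\tfrac D2\log a.
\end{equation*}
Note that
\begin{equation}\label{eq:u}
 u\geq1,\qquad\eps u\leq2\eps^{b/8}.
\end{equation}
Produce $Z^{[u]}$ from $Z^{[u']}$, and let $\Gamma:=\Cov(Z|S,T,Z^{[u]})$. We have $I(Z;Z^{[u']}|S,Z^{[u]})=\frac D2\log a$, and $T$ is a function of $(S,Z)$. The chain rule, (a), and (d) therefore give
\begin{equation*}
 (1-\tau-b/4)\tfrac D2\log a\leq I(Z;Z^{[u']}|S,T,Z^{[u]})\leq\tfrac12\E\log\det\big(I+a(1+u)\Gamma\big).
\end{equation*}
For $x\geq0$,
\begin{equation*}
 \log(1+ax)=\log(1+x)+\int_1^a\psi(vx)\frac{dv}v\leq x+\psi(ax)\log a.
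\end{equation*}
Apply this to the eigenvalues of $(1+u)\Gamma$, whose expected sum is at most $D$. Since $\log a=4/b$,
\begin{equation}\label{eq:rankY}
 \E\tr\psi\big(a(1+u)\Gamma\big)\geq(1-\tau-b/2)D.
\end{equation}

\emph{Upper bound on the correlation.} Let $V:=(T,Y^{[u/2]})$. Since $S-Y-V-T$ is a Markov chain, $I(S;Y|V)\leq I(S;Y|T)\leq\eps D$. By (c) and orthogonality,
\begin{align*}
 \tfrac12\int_0^b\E\big\|\E[S|Y,V,S^{[s]}]-\E[S|V,S^{[s]}]\big\|^2ds
 &=I(S;S^{[b]}|V)-I(S;S^{[b]}|V,Y)\\
 &=I(Y;S^{[b]}|V)\leq\eps D.
\end{align*}
Fix $s\in[0,b]$ at which the integrand is at most $2\eps D/b$, and let $W:=(V,S^{[s]})$. By (c), $\E\tr\Cov(Y|W)\leq2D/u$. Conditioning on $(Y,W)$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:upper}
 \chi:=\E\big[(Y-\E[Y|W])^T(S-\E[S|W])\big]\leq2D\sqrt{\eps/(bu)}.
\end{equation}

\emph{Lower bound on the correlation.} Condition on $W=w$, and let $\mu$ be the resulting law of $(S,Y)$. The conditioning multiplies the joint density by a function of $S$ and a function of $Y$. Hence the logarithm of the density of $\mu$ with respect to the product of its marginals has the form
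\begin{equation*}
 \iota(x,y)=y^Tx-\iota_1(x)-\iota_2(y).
\end{equation*}
Since $S$ takes finitely many values, $\iota_1$ is bounded and $\iota_2$ grows at most linearly. Let $\pi$ be another law with the same marginals and finite mutual information $I_\pi$. The relative entropy of $\pi$ with respect to $\mu$ is $I_\pi-\E_\pi\iota\geq0$, and also $\E_\mu\iota\geq0$. Adding these inequalities cancels $\iota_1$ and $\iota_2$. Writing $\chi_\mu$ and $\chi_\pi$ for the expected inner products of the centered vectors, we obtain
\begin{equation}\label{eq:transport}
 \chi_\mu\geq\chi_\pi-I_\pi.
\end{equation}
This is the variational principle of entropic optimal transport. Related uses of transport and of the bilinear form $y^Tx$ in Cover's problem appear in \cite{BWO23,Liu22}.

To construct $\pi$, consider any square-integrable vector $X$ and $X^{[v]}=\sqrt vX+G$. Draw $\tilde X$ afresh from the posterior given $X^{[v]}$. Then $\tilde X$ has the law of $X$. The orthogonality of $X-\E[X|X^{[v]}]$ to $X^{[v]}$ gives
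\begin{equation*}
 \E[\tilde XG^T]=\sqrt v\,\E\Cov(X|X^{[v]}).
\end{equation*}
Apply this under $\mu$ to $S$ with $v=b$ and to $Y$ with $v=u/2$. We obtain pairs $(\tilde S,G)$ and $(\tilde Y,G')$ with positive semidefinite cross-covariances $M_1$ and $M_2$, which depend on $w$.

Now let $G,G'$ be jointly Gaussian with $\E[GG'^T]=\kappa I$, where $0<\kappa\leq\frac12$. Draw $\tilde S$ given $G$ and $\tilde Y$ given $G'$ independently, and let $\pi$ be the law of $(\tilde S,\tilde Y)$. Then $I_\pi\leq I(G;G')\leq\kappa^2D$. Expand the centered functions $\E[\tilde S|G]$ and $\E[\tilde Y|G']$ in Hermite polynomials. Their linear parts are $M_1G$ and $M_2G'$, and the parts of degree $i$ enter $\chi_\pi$ with the factor $\kappa^i$. Hence
\begin{equation*}
 \chi_\pi\geq\kappa\tr(M_1M_2)-\kappa^2\sqrt{\tr\Cov(S|W=w)\,\tr\Cov(Y|W=w)}.
\end{equation*}
The square root has mean at most $D\sqrt{2\rho/u}\leq2\rho D$. Averaging (\ref{eq:transport}) over $w$ yields
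\begin{equation}\label{eq:lower}
 \chi\geq\kappa\,\E\tr(M_1M_2)-3\rho\kappa^2D.
\end{equation}

In the covariance that defines $M_1$, condition further on $Y$ and on a new observation of $S$ at SNR $b-s$. The result $\Sigma$ has the law of $\Cov(S|S^{[1+2b]})$. In the covariance that defines $M_2$, condition further on $S$. By (a) the result $\Gamma'$ has the law of $\Gamma$. Put
\begin{equation*}
 F_1:=\E[\psi(\Sigma/\eta)|W],\qquad F_2:=\E[\psi(a(1+u)\Gamma')|W].
\end{equation*}
By (b) and $\psi(x)\leq x$,
\begin{equation*}
 M_1\succeq\eta\sqrt b\,F_1,\qquad M_2\succeq\frac{\sqrt{u/2}}{a(1+u)}F_2\succeq\frac{F_2}{3a\sqrt u}.
\end{equation*}
Since $0\preceq F_1,F_2\preceq I$, we have $\tr(F_1F_2)\geq\tr F_1+\tr F_2-D$.

Suppose that $\nu(1+2b,\eta)>\tau+b$. Then (\ref{eq:rankY}) gives $\E\tr(F_1F_2)\geq bD/2$. So $\E\tr(M_1M_2)\geq cD/\sqrt u$ with $c:=\eta b^{3/2}/(6a)$. Taking $\kappa=c/(6\rho\sqrt u)$ in (\ref{eq:lower}) gives $\chi\geq c^2D/(12\rho u)$. With (\ref{eq:upper}) and (\ref{eq:u}) we conclude that
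\begin{equation*}
 \frac{c^2}{12\rho}\leq2\sqrt{\eps u/b}\leq2\sqrt{2\eps^{b/8}/b},
\end{equation*}
which is false for small $\eps$.
\end{IEEEproof}

The next lemma does not involve $T$. Its last step is the rotation argument of Kindler and O'Donnell \cite{KO12}, applied in the trace norm.

\begin{lemma}\label{lem:stable}
For $b,\alpha\in(0,1]$ there is $\eta_0=\eta_0(b,\alpha)>0$ with the following property. For every $S$ there are $t\in[1+2b,1+3b]$ and $\eta\in[\eta_0,b^3]$ such that $F(y):=\psi(\Cov(S|S^{[t]}=y)/\eta)$ satisfies
\begin{equation*}
 \E\big\|F(\sqrt tS+G)-F(\sqrt tS+G')\big\|_1\leq\alpha D,
\end{equation*}
where $G,G'$ are standard Gaussian and $S,G,G'$ are independent.
\end{lemma}
\begin{IEEEproof}
We first show that for $0\preceq F,F_+\preceq I$,
\begin{equation}\label{eq:matrix}
 \|F-F_+\|_1\leq\tr(F-F_+)+4\sqrt{D\tr((I-F)F_+)}.
\end{equation}
Let $M:=F_+-F^{1/2}F_+F^{1/2}=(I-F^{1/2})F_++F^{1/2}F_+(I-F^{1/2})$. From $(I-F^{1/2})^2\preceq I-F$ and $F_+^2\preceq F_+$ we get
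\begin{equation*}
 \|M\|_1\leq2\sqrt D\,\|(I-F^{1/2})F_+\|_F\leq2\sqrt{D\tr((I-F)F_+)}.
\end{equation*}
The matrix $F-F_++M$ is positive semidefinite, so its trace norm equals its trace. This proves (\ref{eq:matrix}).

Let $p\geq2$ be an integer, $\theta:=\pi/(2p)$, and $t_j:=(1+2b)(\cos\theta)^{-j}$. Let $J$ be the largest index with $t_J\leq1+3b$. For fixed $b$ it grows like $p^2$, so we can fix $p$ with $2(p/J+4/p)\leq\alpha$. Put $\eta_j:=b^3p^{-4(J-j)}$. Since $\nu\in[0,1]$, some $j<J$ has
\begin{equation*}
 \nu(t_j,\eta_j)-\nu(t_{j+1},\eta_{j+1})\leq1/J.
\end{equation*}
Take $t:=t_j$ and $\eta:=\eta_j$. Let $Y_+$ be an observation of $S$ at SNR $t_{j+1}$. Then $Y':=\sqrt{\cos\theta}\,Y_++\sqrt{1-\cos\theta}\,G$ is an observation at SNR $t$. Let $F:=F(Y')$ and $F_+:=\psi(\Cov(S|Y_+)/\eta_{j+1})$. We have the identity
\begin{equation}\label{eq:identity}
 (I-F)\Cov(S|Y')=\eta F.
\end{equation}
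Together with $\psi(x)\leq x$ and (b), it gives $\E\tr((I-F)F_+)\leq D\eta_j/\eta_{j+1}=Dp^{-4}$. By (\ref{eq:matrix}),
\begin{equation*}
 \E\|F-F_+\|_1\leq D(1/J+4/p^2).
\end{equation*}
Two copies of $Y'$ produced independently from the same $Y_+$ have jointly Gaussian noises with correlation $\cos\theta$. So for any such pair of noises independent of $S$, the expected distance between the two values of $F$ is at most $2D(1/J+4/p^2)$. Apply this to consecutive members of the sequence $\cos(i\theta)G+\sin(i\theta)G'$, $i=0,\dots,p$, and add the $p$ inequalities.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:structure}]
We construct $U$ from Gaussian observations, a method of decomposing measures taken from \cite{Eld20,EM22}. Put
\begin{equation*}
 b:=\beta/4,\qquad\omega:=b^4/(2\rho),\qquad s:=2\rho/\omega^2,\qquad\alpha:=\min\{\omega,b/s\}.
\end{equation*}
Take $\eta_0,t,\eta,F(\cdot)$ from Lemma~\ref{lem:stable}, and $\eps_0:=\eps_0(\rho,b,\eta_0)$ from Lemma~\ref{lem:rank}. Then $\eps_0$ depends only on $\rho$ and $\beta$, and $\nu(t,\eta)\leq\nu(1+2b,\eta_0)\leq\tau+b$.

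Let $Y'$ be an observation of $S$ at SNR $t$ from which $Y$ is produced. Put $F:=F(Y')$ and $\bar F:=\E[F|S]$. By Jensen's inequality $\E\|F-\bar F\|_1\leq\alpha D$. Define $U:=(U_1,U_2)$ and $\Pi$ as follows.
\begin{itemize}
\item $U_1$ is an observation of $\bar F$, viewed as a vector in $\R^{D^2}$, at SNR $s$.
\item $\Pi$ projects onto the eigenspaces of $\hat F:=\E[\bar F|U_1]$ with eigenvalues at most $1-b$.
\item $U_2$ is an observation of $\Pi S$ at SNR $1/b$.
\end{itemize}
Then (\ref{eq:s2}) follows from (c), and (\ref{eq:s3}) follows from
\begin{equation*}
 \E\rank(I-\Pi)\leq\frac{\E\tr\hat F}{1-b}\leq\frac{\tau+b}{1-b}D\leq(\tau+4b)D.
\end{equation*}

It remains to prove (\ref{eq:s1}). By (d) and $\|F-\bar F\|\leq1$,
\begin{equation*}
 I(S;U_1|Y')\leq\tfrac s2\E\|\bar F-F\|_F^2\leq\tfrac s2\alpha D\leq bD.
\end{equation*}
By (c), $\frac s2\E\|\bar F-\hat F\|_F^2\leq I(S;U_1)\leq H(S)\leq\rho D$. Hence $\E\|\bar F-\hat F\|_1\leq\omega D$ and $\E\|F-\hat F\|_1\leq b^4D/\rho$.

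Let $\Sigma:=\Cov(S|Y',U_1)$. By (b) and (\ref{eq:identity}), $\E\tr((I-F)\Sigma)\leq b^3D$. Moreover,
\begin{equation*}
 b\Pi\preceq I-\hat F\preceq(I-F)+|F-\hat F|.
\end{equation*}
For $M,M'\succeq0$ we have $\log\det(I+M+M')\leq\tr M+\tr M'^{1/2}$ and $\tr(\Sigma^{1/2}M\Sigma^{1/2})^{1/2}=\|M^{1/2}\Sigma^{1/2}\|_1\leq\sqrt{\tr M\tr\Sigma}$. So (d) gives
\begin{align*}
 2I(S;U_2|Y',U_1)&\leq\E\log\det\big(I+b^{-1}\Sigma^{1/2}\Pi\Sigma^{1/2}\big)\\
 &\leq b^{-2}\E\tr((I-F)\Sigma)+b^{-1}\sqrt{\E\|F-\hat F\|_1\,\E\tr\Sigma}\leq2bD.
\end{align*}
Finally $I(S;Y'|Y)\leq(t-1)D/2\leq2bD$ by (c). Thus $I(S;U|Y)\leq I(S;Y'|Y)+I(S;U|Y')\leq4bD$.
\end{IEEEproof}

To return to the broadcast channel we need a known extremal inequality from the theory of the MIMO wiretap channel \cite{LS09,BLPS09}. We include a short proof of the form we use.

\begin{lemma}\label{lem:extremal}
Let $X$ be an input to $n$ channel uses with covariance $\Sigma$, and let $Y_1,Y_2$ be the outputs. There is $K$ with $0\preceq K\preceq\Sigma$ and $I(X;Y_1)-I(X;Y_2)\leq n\Delta(K)$.
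\end{lemma}
\begin{IEEEproof}
Write $X-\E X=\Sigma^{1/2}X'$ with $\Cov(X')\preceq I$, and let $A_k:=I+\Sigma^{1/2}(H_k^TH_k)^{(n)}\Sigma^{1/2}$. Choose $B$ with $A_2=B^TB$ and $A_1=B^T\diag(\lambda_i)B$. Let $Y_0:=\diag\big(\sqrt{(\lambda_i-1)^+}\big)BX'+G$. The Gram matrix of the channel from $X'$ to $(Y_2,Y_0)$ dominates $A_1-I$, so $Y_1$ is a degraded version of this pair. A linear estimate of $X'$ from $Y_2$ achieves an error covariance at most $A_2^{-1}$. Since $BA_2^{-1}B^T=I$,
\begin{equation*}
 I(X;Y_1)-I(X;Y_2)\leq I(X';Y_0|Y_2)\leq\tfrac12\sum_{\lambda_i>1}\log\lambda_i.
\end{equation*}
Let the columns of $V$ be an orthonormal basis for the span of the columns of $B^{-1}$ with $\lambda_i>1$. For $K:=\Sigma^{1/2}VV^T\Sigma^{1/2}$ we have $2n\Delta(K)=\log\det(V^TA_1V)-\log\det(V^TA_2V)=\sum_{\lambda_i>1}\log\lambda_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse part of Theorem~\ref{thm:main}]
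Fix $\gamma>0$, then a small $\beta>0$, and then a small $\eps>0$. Let $[R_1-\eps,R_2-\eps]$ be achievable with $[\infty,L_2]$, and take a code of large length $n$ from the sequence. Let $X$ be its codeword, $Y_k$ the outputs, $T:=\varphi_2(Y_2)$, and $Q:=\frac1n\sum_i\E[X_iX_i^T]\in\setG$. Then $H(T)\leq n(L_2+1)$. Fano's inequality and the maximum entropy bound give, as in \cite{WOBSB08},
\begin{equation*}
 n(R_1-2\eps)\leq I(X;Y_1)\leq nC_1(Q),\qquad n(R_2-2\eps)\leq I(X;T)\leq I(X;Y_2)\leq nC_2(Q).
\end{equation*}
Since $qC_1(Q)+C_2(Q)\leq qR_1+R_2$, we have $C_2(Q)\leq R_2+2q\eps$. With $\eps':=2(1+q)\eps$ it follows that
\begin{equation}\label{eq:c1}
 I(X;Y_2|T)\leq n\eps',\qquad I(X;Y_1)-I(X;Y_2)\geq n(R_1-R_2-\eps').
\end{equation}

Let $S:=H_2^{(n)}X$ and $D:=nN_2$. The power constraint bounds $\E\|S\|^2$, and Fano's inequality bounds $H(S)\leq\log|\mathcal{W}_1||\mathcal{W}_2|$. Both bounds have the form $\rho D$, with $\rho$ depending only on the channels and $P$. Apply Theorem~\ref{thm:structure} with $\eps'$, and generate $U$ from $S$ alone. We have
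\begin{equation*}
 I(X;Y_1)\leq I(X;U)+I(X;Y_1|U),\qquad I(X;Y_2)=I(X;U)+I(X;Y_2|U)-I(S;U|Y_2).
\end{equation*}
Apply Lemma~\ref{lem:extremal} conditionally on $U$; this choice and those below can be made measurably. By (\ref{eq:s1}) and (\ref{eq:c1}) we obtain $K_U\preceq\Cov(X|U)$ with
\begin{equation*}
 \E\bar K_U\preceq Q,\qquad\E\Delta(K_U)\geq R_1-R_2-\eps'-\beta N_2.
\end{equation*}

Next we make the rank exactly small. Write $K_U=VV^T$, where the columns of $H_2^{(n)}V$ are orthogonal and have non-increasing norms. Let $r_U:=\rank(I-\Pi)$. By Ky Fan's principle, the columns of $H_2^{(n)}V$ after the first $r_U$ have total squared norm at most $\tr(\Pi\Cov(S|U))$. Replace the corresponding columns of $V$ by their projections onto $\ker H_2^{(n)}$. Call the result $V'$, and put $K_U':=V'V'^T$. Then $\tr K_U'\leq\tr K_U$ and $r(K_U')\leq r_U/(2n)$. If $h$ is the least non-zero singular value of $H_2$, then (\ref{eq:s2}) gives
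\begin{equation*}
 \E\|K_U-K_U'\|_1\leq2\E\big[\|V\|_F\|V-V'\|_F\big]\leq2n\sqrt{PN_2\beta}/h.
\end{equation*}
Put $Q':=Q-\E\bar K_U+\E\bar K_U'$. Then $Q'\in\setG$, $\E\bar K_U'\preceq Q'$, and $\|Q-Q'\|_1=O(\sqrt\beta)$. For matrices of size $mN_R$ we have $|C_k(K)-C_k(K')|\leq\|H_k\|^2\|K-K'\|_1/(2m)$. So for small $\beta$ and $\eps$,
\begin{equation*}
 C_k(Q')\geq R_k-\gamma,\qquad\E\Delta(K_U')\geq R_1-R_2-\gamma/2.
\end{equation*}

The mean of the finite-dimensional vector $(\bar K_U',\Delta(K_U'),r(K_U'))$ is a finite convex combination of its values. Round the weights down to nearby rationals. Form the block diagonal matrix $K$ that contains the corresponding matrices in these proportions and is filled up with zeros. Then $(K,Q')$ is $\gamma$-feasible, and (\ref{eq:s3}) gives
\begin{equation*}
 d_\gamma\leq r(K)\leq\frac{\E r_U}{2n}\leq\frac{L_2+1}{\log(1/\eps')}+\frac{\beta N_2}2.
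\end{equation*}
Let $L_2\downarrow L(\eps)$, and then let $\eps$, $\beta$, and $\gamma$ tend to zero in this order.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} yields a dichotomy. At a regular pair, either interfaces at the message rates suffice, or no finite interface does.

\begin{corollary}
A regular pair $R$ has $d=0$ if and only if some $Q$ attaining $R$ and some $K$ of size $N_R$ satisfy $0\preceq K\preceq Q$, $H_2K=0$, and $C_1(K)\geq R_1-R_2$. In that case $R$ is achievable with interface rates $[R_1,R_2]$. Otherwise $R$ is not achievable with any finite $L_2$.
\end{corollary}
\begin{IEEEproof}
Such a pair is $0$-feasible with $r(K)=0$. Section~\ref{sec:ach} and a diagonal argument then give achievability. If $d>0$, then $L(\eps)\to\infty$.

Now let $d=0$, and take a $\gamma$-feasible pair with $r:=r(K)\leq\gamma$. Factoring $K$ as in the last proof, write $K=K_0+K_1$ with $K_i\succeq0$, $H_2^{(m)}K_0=0$, and $\rank K_1=2mr$. Subadditivity and concavity of $\log\det$ give
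\begin{equation*}
 \Delta(K)\leq C_1(K_0)+C_1(K_1)\leq C_1(\bar K_0)+r\log\big(1+\|H_1\|^2P/(2r)\big).
\end{equation*}
Any limit point of $(\bar K_0,Q)$ as $\gamma\to0$ has the required properties.
\end{IEEEproof}

If $H_2$ is injective, then $qC_1+C_2$ is strictly concave on $\setG$, and a regular pair is attained by exactly one $Q$. In this case the soft dimension grows at least linearly as we leave the XOR point.

\begin{corollary}\label{cor:slope}
Let $H_2$ be injective and $\lambda:=\max_{x\neq0}\|H_1x\|^2/\|H_2x\|^2$. If $R$ is regular and $R_1>R_2$, then $\lambda>1$ and
\begin{equation*}
 d\geq(R_1-R_2)/\log\lambda.
\end{equation*}
The ratio of the two sides tends to $1$ if $R$ tends to a regular pair that has equal rates and is attained by a positive definite matrix.
\end{corollary}
\begin{IEEEproof}
Write $K=VV^T$ with $2mr(K)$ columns, and put $M_k:=I+V^T(H_k^TH_k)^{(m)}V$. Then $M_1\preceq\max\{\lambda,1\}M_2$, so $\Delta(K)\leq r(K)\log\max\{\lambda,1\}$. This proves the bound.

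Near the limit pair, uniqueness and compactness show that the matrix attaining $R$ satisfies $Q\succeq cI$ for a fixed $c>0$. Let $v$ attain the maximum $\lambda$. Let $K$ be block diagonal, with blocks $vv^T$ in a fraction $\theta$ of the channel uses and zero elsewhere. Then $\bar K=\theta vv^T$, $r(K)=\theta/2$, and
\begin{equation*}
 \Delta(K)=r(K)\log\frac{1+\|H_1v\|^2}{1+\|H_2v\|^2}.
\end{equation*}
For fixed $v$, the fraction needed for $\Delta(K)\geq R_1-R_2$ tends to zero, so eventually $\bar K\preceq Q$. Finally let $\|v\|\to\infty$.
\end{IEEEproof}

Both channel matrices in the example of \cite[Fig.~2]{WOBSB08} are invertible. So, strictly between the endpoints of the curved boundary shown there, the XOR point is the only pair that any code achieves with finite interface rates.

At the other extreme, every transmitted stream has to be quantized.

\begin{corollary}
Let $H_1^TH_1\succ H_2^TH_2\succ0$, and let $R=[C_1(Q_*),C_2(Q_*)]$ be regular, with $Q_*\in\setG$. Then $d=\frac12\rank Q_*$, the number of complex streams.
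\end{corollary}
\begin{IEEEproof}
The pair $(Q_*,Q_*)$ gives the upper bound. Let $B:=(H_1^TH_1-H_2^TH_2)^{1/2}$. For $X\sim\mathcal{N}(0,K)$ let $A(K):=\Cov(B^{(m)}X|Y_2)$. Then $\rank A(K)=2mr(K)$ and $2m\Delta(K)=\log\det(I+A(K))$.

Let $(K,Q)$ be $\gamma$-feasible. Applying the linear estimator designed for $Q$ to each channel use shows that the average diagonal block of $A(K)$ is at most $A(Q)$. Put $A_*:=A(Q_*)$, and let $x_i$ be the eigenvalues of $(I+A_*^{(m)})^{-1}(I+A(K))$. Then
\begin{equation*}
 \tfrac1m\sum_i(x_i-1-\log x_i)\leq\tr\big((I+A_*)^{-1}(A(Q)-A_*)\big)+2\gamma.
\end{equation*}
The right side tends to zero with $\gamma$, since $Q\to Q_*$ by uniqueness. The kernel of $A(K)$ meets the range of $A_*^{(m)}$ in dimension at least $m(\rank Q_*-2r(K))$. By the min-max principle, at least that many $x_i$ are at most $1/(1+a)$, where $a$ is the least positive eigenvalue of $A_*$. Each of them contributes at least a fixed positive amount to a sum of non-negative terms. Hence $d\geq\frac12\rank Q_*$.
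\end{IEEEproof}

For a relay with one antenna the whole transition between the two extremes is explicit.

\begin{corollary}
Let the relay have one complex antenna, and let the nodes have total receive SNRs $a_1>a_2>0$. If $R_2=\log(1+a_2)\leq R_1\leq\log(1+a_1)$, then $d$ is the unique solution in $[0,1]$ of
\begin{equation}\label{eq:scalar}
 d\log\frac{d+a_1}{d+a_2}=R_1-R_2.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The pair is regular with $q=0$, and $H_k^TH_k=(2a_k/P)I_2$. A feasible $K$ with $r=r(K)$ has $2mr$ non-zero eigenvalues, whose sum is at most $mP$. The function $x\mapsto\log\frac{1+a_1x}{1+a_2x}$ is increasing and strictly concave, and it vanishes at zero. Hence $\Delta(K)\leq r\log\frac{r+a_1}{r+a_2}$, and this bound is continuous and strictly increasing in $r$. Equality holds if $K$ has blocks $\frac P{2r}I_2$ in a fraction $r$ of the channel uses and is zero elsewhere. Then $\bar K=\frac P2I_2$ attains $R$.
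\end{IEEEproof}

Time sharing between XOR coding and full quantization gives the coefficient $(R_1-R_2)/\log\frac{1+a_1}{1+a_2}$ instead. For $a_1=0.3$, $a_2=0.1$, and $R_1-R_2=0.1\log2$ this is about $0.41$, whereas (\ref{eq:scalar}) gives $d=0.1$.

Three questions remain open. For general channels the definition of $d$ involves matrices of unbounded size, and we do not have a single-letter formula. Theorem~\ref{thm:main} does not cover boundary points whose only supporting line is vertical. Finally, it does not give the exact region at a fixed finite interface rate.

\section{Conclusion}

We determined the leading coefficient of the interface rate that a layered receiver needs to approach a regular boundary point of the Gaussian MIMO bidirectional broadcast capacity region. To leading order it is optimal to decode a layer that selects a subspace, and to quantize the signal in that subspace. If the channel matrix of the lower-rate node is injective, then at every regular pair with unequal rates the coding theorem of \cite{WOBSB08} cannot be strengthened to receivers with finite interfaces.

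\end{document}
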